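# A Sign Argument for Soft Forward-Backward Representations with General Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft forward-backward representations (Soft FB) encode a family of stochastic policies without access to rewards. Bagatella et al. (2026) showed that, when the representations are exact, this family contains a near-optimal policy for every differentiable function of the occupancy measure. Their proof combines the optimality theory of maximum entropy reinforcement learning with the Simulation Lemma and a uniform continuity argument. We give a short proof that needs none of these. It uses the linear equation for policy evaluation, and the fact that one probability vector cannot exceed another in every coordinate. We also show that the scaling of the successor measure on which the original proof implicitly relies cannot be dropped in general.

## 1 Introduction

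Zero-shot reinforcement learning (RL) prepares a family of policies before the objective is known. Forward-backward representations (Touati & Ollivier, 2021) do so for additive rewards. Objectives such as exploration or distribution matching are instead non-linear in the occupancy measure, and are known as general utilities (Zhang et al., 2020).

Bagatella et al. (2026) reach this larger class with an entropy-regularized variant, Soft FB. Their main result (Theorem 4.2 there and here) states that its policies come arbitrarily close to the optimum of any differentiable utility. The key step is that each policy $p$ with full support belongs to the family. They establish it through a control problem: Soft FB solves every maximum entropy instance, and $p$ solves the instance with reward $\log p$.

In this work, we keep their choice of reward and remove the control problem. If $q$ is the policy that Soft FB assigns to $\log p$, one matrix multiplication gives a formula for $\log p-\log q$. Unless $p=q$, this formula has the same strict sign for all actions at some state, which is impossible. Our contributions are as follows:

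- We prove the main theorem from the definitions, with no Bellman optimality equation, policy improvement step, convexity inequality or perturbation bound.
- We recover the maximum entropy guarantee from the same identity, although the main theorem no longer depends on it.
- We resolve an ambiguity in the scaling of the successor measure, through a counterexample and a complementary positive result.

Sections 2 and 3 fix the setting. Section 4 describes the argument and states the results, and Sections 5 and 6 discuss them. The complete proof of the main theorem opens Appendix A.1.

## 2 Background

As in the formal results of Bagatella et al. (2026), we consider a reward-free MDP $(\mathcal S,\mathcal A,P,\mu_0,\gamma)$ with finite $\mathcal S$ and $\mathcal A$, and $\gamma\in(0,1)$. The set $\Pi$ of Markov policies $\pi:\mathcal S\to\Delta(\mathcal A)$ is a product of simplices, and is thus compact. A policy has *full support* if all of its entries are positive.

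Vectors are indexed by state-action pairs. A vector that does not depend on the action is called a *state function*. One example is the entropy vector
$$\mathcal H_\pi(s,a)=-\sum_b\pi(b|s)\log\pi(b|s).$$

Each policy defines a stochastic matrix $P^\pi(s,a;s',a')=P(s'|s,a)\,\pi(a'|s')$. Its *successor measure* and *occupancy measure* are
$$
M^\pi=\sum_{t\ge0}(\gamma P^\pi)^t=(I-\gamma P^\pi)^{-1},
\qquad
m^\pi=(1-\gamma)\sum_{s,a}\mu_0(s)\,\pi(a|s)\,M^\pi(s,a;\cdot).
\tag{1}
$$
The latter is a probability vector. It factors as $m^\pi(s,a)=m^\pi_{\mathcal S}(s)\,\pi(a|s)$, where $m^\pi_{\mathcal S}$ is its state marginal. A *general utility* is an objective $f(m^\pi)$, where $f$ is a real function of occupancy measures.

## 3 Soft Forward-Backward Representations and General Utilities

Let $\mathcal Z=\mathbb R^d$. An exact Soft FB representation consists of policies $\pi_z$ and $d\times|\mathcal S||\mathcal A|$ matrices $F_z$ and $B$ such that, for each $z\in\mathcal Z$,
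$$
M^{\pi_z}=F_z^\top B, \tag{2}
$$
$$
\pi_z\propto\exp\big(F_z^\top z+M^{\pi_z}\mathcal H_{\pi_z}\big). \tag{3}
$$
Proportionality is over actions, separately in each state. No regularity in $z$ is assumed.

The scale of $M^\pi$ deserves a comment. The background section of Bagatella et al. (2026) includes a factor $1-\gamma$ in the successor measure, while their Appendix A.3 uses $(I-\gamma P^\pi)^{-1}$. Their proof requires the second convention in Equation 3. For instance, with a single state, the extra factor would give $\pi_{BR}\propto e^{(1-\gamma)R}$, whereas the maximum entropy policy for a reward $R$ is proportional to $e^R$.

We therefore use Equation 1, which is also the convention of Touati & Ollivier (2021). Equivalently, one may keep the factor and divide the exponent in Equation 3 by $1-\gamma$. Without this adjustment, the main theorem is false.

**Remark 3.1.** Suppose that $M^{\pi_z}$ is replaced by $(1-\gamma)M^{\pi_z}$ in Equations 2 and 3. Then there are an MDP, a quadratic $f$, and a solution of both equations for all $z\in\mathcal Z$ such that $\sup_z f(m^{\pi_z})<\max_{\pi\in\Pi}f(m^\pi)$.

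**Counterexample.** Two states and two actions suffice. The rescaled equations can have several solutions for one $z$, and these can be selected so as to avoid an open set of policies (Appendix A.2). Such a selection must be discontinuous: if $z\mapsto\pi_z$ is continuous, the main theorem holds under either convention (Appendix A.3).

## 4 A Sign Argument

### 4.1 Core argument

Let $p$ have full support, and let $q=\pi_{B\log p}$. Taking logarithms in Equation 3 and multiplying by $I-\gamma P^q$ cancels the entropy terms. What remains is
$$
\log p-\log q=v-\gamma P^q v \tag{4}
$$
for some state function $v$. If $v\neq0$, the first term on the right dominates the second at a state where $|v|$ is largest. At that state, either $p>q$ for every action or $p<q$ for every action. As both sum to one, we must have $v=0$ and $q=p$.

### 4.2 Guarantees

We keep the numbering of Bagatella et al. (2026). Their first guarantee concerns the maximum entropy objective.

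**Theorem 4.1.** *Assume Equations 2 and 3 for all $z\in\mathcal Z$. For every reward $R\in\mathbb R^{|\mathcal S||\mathcal A|}$ and every $\mu_0$, the policy $\pi_{BR}$ maximizes $\langle m^\pi,R+\mathcal H_\pi\rangle$ over $\pi\in\Pi$.*

The second is their main result.

**Theorem 4.2.** *Assume Equations 2 and 3 for all $z\in\mathcal Z$. Let $f$ be a differentiable, or merely continuous, function of occupancy measures. For every $\epsilon>0$, some $z'\in\mathcal Z$ satisfies*
$$
\max_{\pi\in\Pi}f(m^\pi)-f(m^{\pi_{z'}})<\epsilon .
$$

Both proofs are in Appendix A.1. Theorem 4.2 is proved first, since it does not rely on Theorem 4.1.

## 5 Related Works

**Zero-shot Reinforcement Learning.** The decomposition in Equation 2 and the embedding $z=BR$ are due to Touati & Ollivier (2021). From Bagatella et al. (2026) we take both statements, the reward $\log p$, and the approximation of an optimal policy by policies with full support. Their proof, like ours, only uses continuity of $f$.

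To show that $p$ is retrieved, they invoke the soft optimality theorem of Haarnoja et al. (2017), prove that $p$ is optimal through a Kullback-Leibler inequality, and identify the two optimizers. To pass to the limit, they use the Simulation Lemma (Kearns & Singh, 2002), the flow constraints on occupancies, and the Heine-Cantor theorem. We replace the first group of tools with Equation 4, and the second with continuity of the matrix inverse.

**Inverse and Maximum Entropy Reinforcement Learning.** It is well known that $p$ is soft-optimal for the reward $\log p$ (Fu et al., 2018; van der Laan et al., 2025). The right side of Equation 4 is a potential-based shaping term (Ng et al., 1999), and the equation is an instance of the consistency condition of Nachum et al. (2017).

The closest argument to ours is that of Cao et al. (2021, Theorem 1), who characterize the rewards inducing a given policy. They also examine extremal states, as is classical for discounted problems. They start, however, from the soft Bellman optimality equation, which they obtain from dynamic programming, and apply Jensen's inequality at a minimum and at a maximum.

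The shortest alternative that we can assemble from the literature has three steps:

1. Derive the soft Bellman equation $v=\log\sum_a\exp(R+\gamma P^qv)$ from Equation 3.
2. Prove that log-sum-exp is non-expansive, so that this equation has a unique solution (see Geist et al., 2019).
3. Check that $v=0$ is a solution for $R=\log p$ (van der Laan et al., 2025, Lemma 1), and read off the policy.

The first step already contains our whole computation, since the soft Bellman equation results from exponentiating Equation 4 and summing over actions. The sign observation ends the proof before this non-linear equation is formed.

## 6 Conclusion

The expressiveness of Soft FB follows from policy evaluation and from the normalization of probabilities. The embedding $B\log p$ returns exactly $p$, and policies with full support are dense.

**Limitations and Future Work.** Theorems 4.1 and 4.2 are not new, and neither is the form of Equation 4. Our contribution is the direct route from that equation to the main theorem, together with the analysis of scaling. Like the original result, ours assumes an exact decomposition, which forces $d\ge|\mathcal S||\mathcal A|$ (Zheng et al., 2026). It does not describe the policies retrieved at lower rank, or how to search among them.

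## A Theoretical results and proofs

### A.1 Proofs

The following lemma and the short paragraph after it form the entire proof of Theorem 4.2.

**Lemma A.1.** *Assume Equations 2 and 3 for all $z\in\mathcal Z$. If $p\in\Pi$ has full support, then $\pi_{B\log p}=p$.*

*Proof.* Set $R=\log p$, $z=BR$ and $q=\pi_z$. Equation 2 gives $F_z^\top z=M^qR$, so Equation 3 reads
$$
q\propto\exp\big(M^q(R+\mathcal H_q)\big). \tag{5}
$$
Thus $q$ has full support, and the exponent differs from $\log q$ by a state function. We write this state function as $\mathcal H_q+v$:
$$
M^q(R+\mathcal H_q)=\log q+\mathcal H_q+v .
$$
By the definition of entropy, $\log q+\mathcal H_q$ has mean zero under $q(\cdot|s)$ in every state, so $P^q(\log q+\mathcal H_q)=0$. Multiplying by $I-\gamma P^q=(M^q)^{-1}$ and cancelling $\mathcal H_q$ therefore gives
$$
R-\log q=v-\gamma P^qv. \tag{6}
$$

Let $s$ maximize $|v(s)|$. As $P^q$ is stochastic, each entry of $\gamma P^qv$ is at most $\gamma|v(s)|$ in absolute value. If $v(s)>0$, Equation 6 then gives $p(a|s)>q(a|s)$ for every $a$. If $v(s)<0$, it gives $p(a|s)<q(a|s)$ for every $a$. Both are impossible, since $p(\cdot|s)$ and $q(\cdot|s)$ sum to one. Hence $v=0$, and Equation 6 gives $q=p$. ∎

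*Proof of Theorem 4.2.* Matrix inversion is continuous, so by Equation 1 the map $\pi\mapsto f(m^\pi)$ is continuous on the compact set $\Pi$. Let $\pi^\star$ maximize it. For $\alpha\in(0,1]$, the policy $p=(1-\alpha)\pi^\star+\alpha/|\mathcal A|$ has full support. By continuity, $f(m^{\pi^\star})-f(m^p)<\epsilon$ when $\alpha$ is small enough. Take $z'=B\log p$, so that $\pi_{z'}=p$ by Lemma A.1. ∎

For later use, note that the passage from Equation 5 to Equation 6 does not use the form of $R$, and that each step is reversible. Thus, for any vector $R$, a policy $q$ with full support satisfies Equation 5 if and only if Equation 6 holds for some state function $v$.

*Proof of Theorem 4.1.* The policy $q=\pi_{BR}$ satisfies Equation 5, and hence Equation 6. Let $\pi\in\Pi$. Since $v$ is a state function, $P^qv=P^\pi v$, and so
$$
R+\mathcal H_\pi=(I-\gamma P^\pi)v+\log q+\mathcal H_\pi .
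$$
Taking the inner product with $m^\pi$ and using Equation 1, we obtain
$$
\langle m^\pi,R+\mathcal H_\pi\rangle=(1-\gamma)\sum_s\mu_0(s)v(s)-\sum_s m^\pi_{\mathcal S}(s)\,D_{\mathrm{KL}}\big(\pi(\cdot|s)\,\|\,q(\cdot|s)\big).
$$
The first sum does not depend on $\pi$. The second is non-negative, and vanishes at $\pi=q$. ∎

### A.2 Extended counterexample

We now prove Remark 3.1. The mechanism is related to the multiple fixed points of the Boltzmann operator found by Asadi & Littman (2017).

Let $\mathcal S=\{s_0,s_1\}$, $\mathcal A=\{a_0,a_1\}$ and $\gamma=0.99$, and let the agent start in $s_0$. There, $a_0$ stays in $s_0$, while $a_1$ moves to $s_1$, which is absorbing. Take $d=4$, $B=I$ and $F_z^\top=(1-\gamma)M^{\pi_z}$. The rescaled Equation 2 then holds for any choice of policies.

Fix $z$, and write $r=(1-\gamma)z$. The rescaled Equation 3 for $q=\pi_z$ is Equation 5 with $R=r-\gamma\mathcal H_q$. It therefore suffices to find a policy $q$ with full support and a state function $v$ such that
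$$
r=\log q+\gamma\mathcal H_q+v-\gamma P^qv .
$$
At $s_1$, this reads $r(s_1,a)=\log q(a|s_1)+\gamma\mathcal H_q(s_1)+(1-\gamma)v(s_1)$. It is solved by $q(\cdot|s_1)\propto\exp r(s_1,\cdot)$ and a suitable $v(s_1)$.

At $s_0$, write $x=q(a_0|s_0)$ and $h(x)=-x\log x-(1-x)\log(1-x)$. The two remaining equations are
$$
\begin{aligned}
r(s_0,a_0)&=\log x+\gamma h(x)+(1-\gamma)v(s_0),\\
r(s_0,a_1)&=\log(1-x)+\gamma h(x)+v(s_0)-\gamma v(s_1).
\end{aligned}
$$
The second determines $v(s_0)$ from $x$. Substituting into the first leaves $\varphi(x)=c$, where
$$
\begin{aligned}
\varphi(x)&=\log x-(1-\gamma)\log(1-x)+\gamma^2h(x),\\
c&=r(s_0,a_0)-(1-\gamma)r(s_0,a_1)-\gamma(1-\gamma)v(s_1).
\end{aligned}
$$
The function $\varphi$ is smooth on $(0,1)$, and tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Hence $\varphi(x)=c$ has a smallest solution $x_z$, which we use to define $\pi_z$. Both rescaled equations now hold for every $z$.

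Since $\varphi<c$ on $(0,x_z)$, we have $\varphi'(x_z)\ge0$. However, for $x\in[0.9,0.95]$,
$$
\varphi'(x)=\frac1x+\frac{1-\gamma}{1-x}-\gamma^2\log\frac{x}{1-x}\le 1.12+0.2-0.98\log 9<0 .
$$
Thus $|x_z-0.925|>0.025$ for all $z$. Finally, consider
$$
f(m)=-\Big(m(s_0,a_0)-0.925\,\big(m(s_0,a_0)+m(s_0,a_1)\big)\Big)^2 .
$$
Then $f(m^\pi)=-m^\pi_{\mathcal S}(s_0)^2\,(\pi(a_0|s_0)-0.925)^2$, whose maximum over $\Pi$ is $0$. As $m^\pi_{\mathcal S}(s_0)\ge1-\gamma$, every $z$ satisfies $f(m^{\pi_z})\le-(0.01\cdot0.025)^2$. ∎

### A.3 Additional remarks

**Remark A.2.** Suppose that Equations 2 and 3 hold for all $z\in\mathcal Z$ with $(1-\gamma)M^{\pi_z}$ in place of $M^{\pi_z}$. If $z\mapsto\pi_z$ is continuous, the conclusion of Theorem 4.2 still holds.

*Proof.* We use Brouwer's theorem: a continuous map from a non-empty compact convex subset of $\mathbb R^n$ to itself has a fixed point.

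Let $p$ have full support. For a state function $u\in[0,\log|\mathcal A|]^{\mathcal S}$, set
$$
z(u)=\frac{B(\log p+\gamma u)}{1-\gamma}.
$$
The map $u\mapsto\mathcal H_{\pi_{z(u)}}$ sends this cube continuously to itself, so it has a fixed point $u$. Let $q=\pi_{z(u)}$, so that $u=\mathcal H_q$. The exponent in the rescaled Equation 3 is then
$$
M^q(\log p+\gamma\mathcal H_q)+(1-\gamma)M^q\mathcal H_q=M^q(\log p+\mathcal H_q).
$$
This is Equation 5 with $R=\log p$, so the proof of Lemma A.1 gives $q=p$. The proof of Theorem 4.2 now applies with $z'=z(u)$. ∎
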